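# A Sharp Threshold for Iterated Correction of Noisy Labels by Linear Classifiers

Claude

*Autonomous unpublished manuscript*

## Abstract

Many methods for noisy labels alternate between training a classifier and flipping the labels it confidently contradicts. We determine when this loop ends with clean labels. We study linear classifiers trained by gradient descent on the cross-entropy, with the likelihood ratio test of Zheng et al. (2020) reapplied at every step to the originally observed labels, at a fixed threshold $\delta$. We assume a linear Bayes classifier and smooth, positive, light-tailed feature densities. The noise may depend on the features, but must keep the Bayes label most likely and satisfy a Tsybakov-type condition. Training starts from a scaled-up classifier that beats constant prediction.

For two classes, if the noise rate next to the decision boundary is at most $\tau$ and
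$$\tau\ln^2(1/\delta)<\pi^2/6,$$
then the fraction of wrong labels tends to zero as the sample grows. When the noise rate is everywhere bounded away from $1/2$, this fraction is $O(d\ln^2n/n)$ for $n$ points in dimension $d$. If the rate next to the boundary is at least $\tau$ and the inequality is reversed, a constant fraction of wrong labels survives. For several classes we prove a local version for the population gradient flow, with the same constant.

## 1. Introduction

A model trained on noisy labels often predicts better than the labels it was given. Label correction exploits this by replacing the labels the model confidently rejects and continuing to train (Reed et al., 2015; Tanaka et al., 2018). The method needs no clean data and no estimate of the noise.

Zheng et al. (2020) justified one round of this process. Their test flips a label when its predicted probability is less than $\delta$ times that of the top class. Their guarantee assumes that the classifier is uniformly close to the noisy conditional probability, and their ideal $\delta$ depends on unknown quantities. In practice the test is run repeatedly, with a fixed $\delta$ picked by hand.

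The repeated process is harder to understand. A restricted model may be far from the noisy conditional probability at the start, and after one round it is no longer trained toward that target. Its confidence decides which labels are flipped, and those labels decide its next confidence. This feedback could clean the data, stall, or lock in early mistakes.

In this paper, we find the exact boundary between success and failure for linear classifiers. We do not assume that the classifier approximates any conditional probability. Our contributions are the following.

- **A sharp threshold.** Under the assumptions of Section 2.1, and from a scaled-up start that beats constant prediction, the sign of $\pi^2/6-\tau\ln^2(1/\delta)$ decides whether iterated binary correction cleans the data. Here $\tau$ is an effective noise rate at the decision boundary. The constant depends on neither the dimension nor the feature distribution. It also governs the multiclass population dynamics near the Bayes classifier.
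- **A threshold that needs no noise estimate.** Every $\delta\in(e^{-\pi/\sqrt3},1)$ works for all the binary noise we allow, and no $\delta<e^{-\pi/\sqrt3}\approx0.163$ does. Under bounded noise the resulting classifier attains the optimal rate $d/n$ up to logarithms, without early stopping. When the noisy labels are nearly balanced, we also construct the start.

The loop we analyze differs from the deep-network procedure of Zheng et al. It always tests the originally observed label instead of overwriting it, it has no retroactive loss, and its initial logits are scaled up. We prove nothing about deep networks.

### 1.1 Related Work

Minimizing a convex loss once can fail even under random label flips (Long & Servedio, 2010). Zhang et al. (2021) give the closest analysis of iterated correction under feature-dependent noise. They work with infinite data and scheduled thresholds, and assume that every retrained model approximates the clean conditional probability up to an error controlled by the remaining noise. Das et al. (2025) and Javanmard et al. (2025) quantify the gain from one round, or a fixed number of rounds, of retraining under symmetric flips in mixture or Gaussian models. Frei et al. (2022) show that self-training without labels strengthens a weak classifier in mixture models. We know of no earlier result that locates a critical threshold for label correction.

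Noisy halfspaces can already be learned by purpose-built algorithms that prescribe a band around the current hyperplane (Awasthi et al., 2015; Diakonikolas et al., 2020; Zhang et al., 2020; Zhang & Li, 2021). We borrow their observation that labels in a thin band pull the hyperplane toward the target. In label correction the width of the band is not prescribed. It is set by the model's own confidence, and our main task is to determine how it evolves. For halfspaces that miss the origin, Diakonikolas et al. (2022) prove statistical query lower bounds, so some condition on the start is to be expected.

Our split of the gradient into a label-dependent and a label-free part follows the literature on symmetric losses (Ghosh et al., 2015; Patrini et al., 2016).

## 2. The Main Theorem: When Repeated Correction Cleans the Labels

We first fix the setting. We then state and prove the binary theorem, and finally turn to several classes.

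### 2.1 Preliminaries and Assumptions

Let $x\in\mathbb R^d$ with $d\ge2$, and let $\bar x=(x,1)$. A parameter $w=(a,b)\in\mathbb R^{d+1}$ has logit $s_w(x)=\langle w,\bar x\rangle$. It gives the label $y\in\{\pm1\}$ probability $\sigma(ys_w)$, where $\sigma(t)=1/(1+e^{-t})$. The *correct label* is the Bayes prediction. We assume it is $h^*=\operatorname{sign}s^*$, where $s^*=s_{w^*}$ and $\|w^*\|=1$.

**Assumption 1 (Features).** There are $A>0$ and a positive nonincreasing function $\underline p$ such that the projection of $x$ on every two-dimensional subspace has a $C^1$ density $p$ with
$$p(v)\ge\underline p(\|v\|),\qquad p(v)+\|\nabla p(v)\|\le Ae^{-\|v\|/A}.$$

Any random vector with uniformly subexponential projections satisfies this after independent spherical Gaussian noise is added. The constants do not depend on $d$. No symmetry or log-concavity is needed.

**The noisy label setting.** We observe $n$ independent copies of $(x,\tilde y)$. We assume that
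$$\tau(x):=\Pr[\tilde y\ne h^*(x)\mid x]\le\tfrac12,$$
and write $m(x)=\mathbb E[\tilde y\mid x]=(1-2\tau(x))h^*(x)$. This covers symmetric flips of arbitrary clean labels, and class-conditional flips of deterministic clean labels, at rates below $1/2$.

**Assumption 2 (Margin).** One of the following holds.

- **(T)** For some $\lambda>1$, $\Pr[|m|\le t]\le C_0t^\lambda$ for all $t>0$. We set $\beta=1/\lambda$.
- **(G)** For some $\lambda\in(0,\infty]$, $|m|\ge C_0^{-1}\min\{1,|s^*|\}^{1/\lambda}$. We set $\beta=1/(1+\lambda)$.

Condition (T) is the Tsybakov condition for the noisy labels. Condition (G) with $\lambda=1$ includes logistic and probit labels. With $\lambda=\infty$ it is bounded (Massart) noise. In all cases $0\le\beta<1$.

**The correction loop.** Fix $\delta\in(0,1)$ and put $\theta=\ln(1/\delta)$. The likelihood ratio test returns $y^w=-\tilde y$ if $\tilde ys_w<-\theta$, and $y^w=\tilde y$ otherwise. Each step runs the test and then descends the cross-entropy of the corrected labels:
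$$w_{k+1}=w_k+\epsilon\,\hat G(w_k),\qquad \hat G(w)=\hat{\mathbb E}\big[y^w\sigma(-y^ws_w)\,\bar x\big].\tag{1}$$
Hats denote sample averages, and every step uses the same sample. The step size satisfies $0<\epsilon\le1/\|\hat{\mathbb E}\,\bar x\bar x^\top\|_{\rm op}$.

Let $R(w)=\Pr[\tilde ys_w<0]$, and let $R_0=\min_y\Pr[\tilde y\ne y]$ be the risk of the best constant. We measure success by
$$\operatorname{err}(w)=\widehat{\Pr}[y^w\ne h^*],\qquad \operatorname{dis}(w)=\Pr[\operatorname{sign}s_w\ne h^*].$$

**Definition 1 (Effective noise rate).** For $\tau_\pm\in[0,\frac12]$ let $m_\pm=1-2\tau_\pm$, and define $\bar\tau$ by
$$1-2\bar\tau=\frac{2m_+m_-}{m_++m_-},$$
with $0/0=0$. Put $\Gamma=\pi^2/6-\bar\tau\theta^2$. The problem is

- *subcritical* if, for some $\tau_\pm$ with $\Gamma>0$ and some $t_0>0$, we have $\tau(x)\le\tau_\pm$ on $\{0<\pm s^*\le t_0\}$;
- *supercritical* if, for some $\tau_\pm>0$ with $\Gamma<0$ and some $t_0>0$, we have $\tau(x)\ge\tau_\pm$ on $\{0<\pm s^*\le t_0\}$.

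If $\tau_+=\tau_-=\tau$, then $\bar\tau=\tau$.

### 2.2 The Main Theorem

Throughout Section 2.2, positive constants depend only on $A,\underline p,C_0,\lambda,\delta,\tau_\pm,t_0$ and the advantage $\gamma$ below. They do not depend on $d$ or $n$.

**Theorem 1.** *Work in the setting of Section 2.1, with Assumptions 1 and 2, and let $\gamma>0$. There are constants $\rho_*,c,C$ such that, with probability at least $1-1/n$, the following holds for every start $w_0$ with*
$$R(w_0)\le R_0-\gamma,\qquad \rho_*\le\|w_0\|\le c\Big(\frac n{d\ln^2n}\Big)^{1/3}.$$

*(i) In the subcritical case, for all $k\ge C(n/d)^3/\epsilon$,*
$$\operatorname{err}(w_k)+\operatorname{dis}(w_k)\le C\Big(\frac{d\ln^2n}n\Big)^{\chi},\qquad \chi=\frac{1-\beta}{(1+2\beta)(1+1/\lambda)}.$$

*(ii) In the supercritical case, $\|w_k\|\le C$ and $\operatorname{err}(w_k)\ge c$ for all $k\ge C\|w_0\|^3/\epsilon$.*

**Implication of the theorem.** For class-conditional flips of deterministic labels at positive rates, the two cases meet at
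$$\delta=e^{-\pi/\sqrt{6\bar\tau}}.$$
This is about $0.057$ at 20% noise and $0.132$ at 40% noise.

Taking $\tau_\pm=1/2$ shows that every $\delta>e^{-\pi/\sqrt3}$ is subcritical. If $\tau(x)\to1/2$ uniformly at the boundary, as for logistic labels, every $\delta<e^{-\pi/\sqrt3}$ is supercritical. Insisting on more than about 86% confidence before flipping then leaves wrong labels forever.

Under bounded noise $\chi=1$. The order $d/n$ for $\operatorname{dis}$ cannot be improved even with clean labels (Long, 1995). We do not claim that $\chi$ is optimal for finite $\lambda$. The start may depend on the sample, and scaling it up does not change its predictions.

#### 2.2.1 Proof of Theorem 1

**Preliminary Lemmata.** Lemma 1 collects geometric facts. Lemma 2 computes the integrals behind the threshold. Lemma 3 turns them into bounds on the population update, and Lemma 4 transfers these to the sample. Lemma 5 shows that the direction of $w_k$ settles much faster than its norm changes.

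For $w=(a,b)\ne0$ write
$$\rho=\|w\|,\qquad \alpha=\langle w,w^*\rangle,\qquad z=w-\alpha w^*,\qquad \phi=\|z\|/\rho .$$
Thus $\phi$ is the distance from $w^*$ to the line $\mathbb Rw$.

Let $\mathcal W=\{w\ne0:R(w)\le R_0-\gamma/2\}$. It contains $w^*$, which minimizes $R$. For $w\in\mathcal W$, both sides of the hyperplane have probability at least $\gamma/2$. The exponential tails therefore give $|b|\le C\|a\|$, and so $\|a\|\ge c\rho$.

Given $w\in\mathcal W$ and $v\in\mathbb R^{d+1}$, choose a plane containing $a$ and the vector of the first $d$ coordinates of $v$. Use orthonormal coordinates $(t,u)$ on it, with $t$ along $a$. Put $s=s_w$ and $t_w=-b/\|a\|$. The pair $(s,u)$ has density
$$\frac{p(t_w+s/\|a\|,u)}{\|a\|}=\frac{p(t_w,u)}{\|a\|}+O\Big(\frac{|s|e^{-|u|/A}}{\rho^2}\Big).\tag{2}$$
This density is at most $Ce^{-|u|/A}/\rho$, and $q_w:=\int p(t_w,u)\,du$ lies in $[c,C]$. We can write
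$$s_v=v_1s+v_2+v_3u,\qquad v_1=\frac{\langle v,(a,0)\rangle}{\|a\|^2}.\tag{3}$$
The map $v\mapsto v-v_1w$ has bounded norm and vanishes on $w$, and $\|v-v_1w\|^2=v_2^2+v_3^2$. Hence $|v_2|+|v_3|$ is between $1$ and $C$ times the distance from $v$ to $\mathbb Rw$.

**Lemma 1.**

*(a) $\Pr[|s_w|\le r]\le Cr/\rho$ for all $w\ne0$ and $r>0$.*

*(b) $\mathbb E[|m|\mathbf 1_E]\ge c\Pr[E]^{1+1/\lambda}$ for every event $E$.*

*(c) $\operatorname{dis}(w)\le C\|w/\rho-w^*\|$ for all $w\ne0$, and $\rho+\alpha\ge c\rho$ on $\mathcal W$.*

*Proof.* (a) We may assume $r\le\rho/4$ and $a\ne0$. On $[-r,r]$ the density of $s_w$ is at most $C\|a\|^{-1}\exp(-(|b|-r)_+/C\|a\|)$. Either $\|a\|\ge\rho/2$ or $|b|\ge\rho/2$, and in both cases this is at most $C/\rho$.

(b) This is immediate for $\lambda=\infty$. Otherwise $\Pr[|m|\le t]\le Ct^\lambda$, by (T), or by (G) and part (a). So $\mathbb E[|m|\mathbf 1_E]\ge t(\Pr[E]-Ct^\lambda)$. Choose $t$ with $Ct^\lambda=\Pr[E]/2$.

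(c) Let $v=w/\rho-w^*$, which we may assume small. Disagreement forces $|s^*|\le|s_v|$. By (3), based at $w^*$, it then forces $|s^*|\le C\|v\|(1+|u|)$. This event has probability at most $C\|v\|$.

For $w\in\mathcal W$ we have $\operatorname{dis}(-w)\ge R(-w)-R(w^*)\ge\gamma$. Hence $\|w/\rho+w^*\|\ge c$, and $\rho+\alpha=\frac\rho2\|w/\rho+w^*\|^2\ge c\rho$. ∎

Put $\psi(t)=\sigma(-t)-\mathbf 1\{t<-\theta\}$ and $\xi=\tilde y\bar x$. Then $\hat G(w)=\hat{\mathbb E}[\psi(\langle w,\xi\rangle)\xi]$. Since $\psi(s)+\psi(-s)=\mathbf 1\{|s|\le\theta\}$, the population update is $G=G_0+G_1$, where
$$G_0=\mathbb E[g(s)\bar x],\qquad G_1=\tfrac12\mathbb E\big[m\mathbf 1\{|s|\le\theta\}\bar x\big],$$
$$g(s)=\operatorname{sign}(s)\big(\sigma(-|s|)-\tfrac12\mathbf 1\{|s|\le\theta\}\big).$$
The term $G_0$ does not involve the labels. It is the effect of the model's confidence on itself.

**Lemma 2.** *We have $\int g=0$ and $\int sg(s)\,ds=\pi^2/6-\theta^2/2$. Moreover, with $\mu(t)=\max\{m_+t,-m_-t\}$,*
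$$\min_{r\in\mathbb R}\int_{-\theta}^\theta\mu(s-r)\,ds=(1-2\bar\tau)\theta^2,$$
*and the minimum is attained at some $r^*\in[-\theta,\theta]$.*

*Proof.* The function $g$ is odd, and $\int_0^\infty s\sigma(-s)\,ds=\sum_{j\ge1}(-1)^{j-1}j^{-2}=\pi^2/12$. This gives the first two claims.

The last integral does not decrease as $r$ moves away from $[-\theta,\theta]$. On that interval it equals $\frac12[m_+(\theta-r)^2+m_-(\theta+r)^2]$. The minimum of this quadratic is $2\theta^2m_+m_-/(m_++m_-)$. ∎

The two quantities combine as
$$\Big(\frac{\pi^2}6-\frac{\theta^2}2\Big)+\frac{(1-2\bar\tau)\theta^2}2=\Gamma .$$

**Lemma 3.** *Let $e=(0,\dots,0,1)$. There are constants $\rho_1$ and $\phi_0$ such that, for $w\in\mathcal W$ with $\rho\ge\rho_1$,*
$$\|G\|+|\langle G,w\rangle|\le C/\rho,\tag{4}$$
$$\langle G,w^*\rangle\ge(c\|z\|\rho^{-\beta}-C)/\rho^2.\tag{5}$$
*If also $\|w/\rho-w^*\|\le\phi_0$, then*
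$$\langle G,w^*\rangle\ge c/\rho^2\quad\text{in the subcritical case},\tag{6}$$
$$\langle G,w-r^*e\rangle\le-c/\rho\quad\text{in the supercritical case}.\tag{7}$$

*Proof.* We have $|\psi(t)|\le Ce^{-|t|}$. So (2) and (3) give $|\langle G,v\rangle|\le C(|v_1|+|v_2|+|v_3|)/\rho$, which proves (4). Together with Lemma 2 they also give
$$\langle G_0,v\rangle=\frac{v_1q_w}{\|a\|}\Big(\frac{\pi^2}6-\frac{\theta^2}2\Big)+O\Big(\frac{|v_1|+|v_2|+|v_3|}{\rho^2}\Big).\tag{8}$$

*Proof of (5).* Take $v=w^*$. Then $|v_1|\le C/\rho$ and $\phi\le|v_2|+|v_3|\le C\phi$, so $|\langle G_0,w^*\rangle|\le C/\rho^2$. Since $ms^*\ge0$,
$$\langle G_1,w^*\rangle=\tfrac12\mathbb E\big[|m||s^*|\mathbf 1\{|s|\le\theta\}\big].\tag{9}$$
Let $E$ be the part of $\{|s|\le\theta,\ 1\le|u|\le2\}$ where the three terms in (3) are all nonnegative or all nonpositive. Then $\Pr[E]\ge c/\rho$, and $|s^*|\ge\phi$ on $E$.

Under (T), Lemma 1(b) bounds (9) below by $c\phi\rho^{-1-\beta}$. Under (G), (9) is at least $c\phi^{1+1/\lambda}/\rho$. Considering $\phi\ge\rho^{\beta-1}$ and $\phi<\rho^{\beta-1}$ separately shows that $\phi^{1+1/\lambda}\ge\phi\rho^{-\beta}-\rho^{-1}$. Both cases give (5).

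For the remaining claims, $o(1)$ denotes a term that is uniformly small once $\rho_1$ is large and $\phi_0$ is small. We keep the coordinate $u$ of the plane containing $a$ and the first $d$ coordinates of $w^*$. For any fixed $U$, (3) shows that eventually $|s^*|\le t_0$ on $\{|s|\le\theta,\ |u|\le U\}$.

*Proof of (6).* For $v=w^*$ we now have $v_1\ge c/\rho$. On the set just described,
$$|m||s^*|\ge\mu(s^*)=v_1\,\mu\big(s+(v_2+v_3u)/v_1\big).$$
For each $u$, bound the density (2) below by its minimum over $|s|\le\theta$, and integrate in $s$ using Lemma 2. This gives
$$\langle G_1,w^*\rangle\ge\frac{v_1(1-2\bar\tau)\theta^2}{2\|a\|}\big(q_w-Ce^{-U/A}-C/\rho\big).$$
Adding (8) yields
$$\langle G,w^*\rangle\ge\frac{v_1q_w}{\|a\|}\big(\Gamma-Ce^{-U/A}-o(1)\big).$$
Choose $U$ large to obtain (6).

*Proof of (7).* On the same set, $-m_-\le m\le m_+$. Hence $m\cdot(s-r^*)\le\mu(s-r^*)$. The region $|u|>U$ contributes at most $Ce^{-U/A}/\rho$ to $\langle G_1,w-r^*e\rangle$. Apply Lemma 2, and (8) with $(v_1,v_2,v_3)=(1,-r^*,0)$. We get
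$$\langle G,w-r^*e\rangle\le\frac{q_w}{\|a\|}\big(\Gamma+Ce^{-U/A}+o(1)\big).$$
Choose $U$ large to obtain (7). ∎

Next define
$$\ell(t)=\min\{\ln(1+e^{-t}),\ \theta+\ln(1+e^t)\},\qquad \hat L(w)=\hat{\mathbb E}\,\ell(\tilde ys_w).$$
The second branch is the smaller one exactly when the test flips the label, and $-\psi$ is the derivative of the active branch. Put
$$\nu=\frac{d\ln n}n,\qquad \rho_{\max}=c_1(\nu\ln n)^{-1/(1+2\beta)},$$
where $c_1$ is a small constant. Taking $c$ small in Theorem 1 ensures that $\nu$ is small and $\|w_0\|\le\rho_{\max}/4$.

**Lemma 4.** *With probability at least $1-1/n$, the following hold.*

*(a) For every intersection $S$ of at most three open or closed halfspaces of $\mathbb R^{d+1}$,*
$$\big|\widehat{\Pr}[\xi\in S]-\Pr[\xi\in S]\big|\le C\big(\sqrt{\nu\Pr[\xi\in S]}+\nu\big).$$

*(b) $|\hat L(w)-\theta\hat R(w)|\le C(1/\rho+\nu)$ for all $w\ne0$.*

*(c) Lemma 3 holds for $\hat G$, with other constants, whenever $\rho\le\rho_{\max}$.*

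*Proof.* Part (a) is the relative Vapnik–Chervonenkis inequality for a class of VC dimension $O(d)$ (Boucheron et al., 2005, Theorem 5.1).

For (b), note that $|\ell(t)-\theta\mathbf 1\{t<0\}|\le Ce^{-|t|}$. Also $\hat{\mathbb E}e^{-|s_w|}=\int_0^\infty e^{-r}\,\widehat{\Pr}[|s_w|\le r]\,dr$. Apply (a) and Lemma 1(a).

For (c) we need one more event: for every index set $I$ and every unit vector $v$,
$$\sum_{i\in I}|\langle v,\xi_i\rangle|\le C(d+|I|\ln n).\tag{10}$$
It suffices to bound $\|\sum_{i\in I}\pm\xi_i\|$. We have $\mathbb Ee^{|\langle v,\xi\rangle|/C}\le2$. Apply the exponential Markov inequality, with a union bound over a $\frac12$-net of size $5^{d+1}$ and the at most $(2n)^{|I|}$ signed index sets of each size. This proves (10) with failure probability at most $1/(2n)$.

Each of $\psi(t)$ and $t\psi(t)$ is smooth away from $-\theta$, and decays exponentially together with its derivative. Each is therefore a signed integral of indicators of intervals $J$ with one endpoint at $-\theta$, with weights that decay exponentially in the length $|J|$. For $w\in\mathcal W$, unit $v$ and $r\ge0$, Assumption 1 gives
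$$\Pr[\langle w,\xi\rangle\in J,\ |\langle v,\xi\rangle|>r]\le C|J|e^{-r/C}/\rho .$$

Clip $\langle v,\xi\rangle$ at level $C\ln n$, and integrate (a) over $J$ and $r$. The clipped part of $\langle\hat G-G,v\rangle$ is then at most $C\zeta$, where
$$\zeta=\sqrt{\nu/\rho}+\nu\ln n.$$
Clipping changes the population mean by at most $1/n$. By (a), it affects at most $Cn\nu$ sample points. By (10), it changes the sample mean by at most $C\nu\ln n$. Treating $t\psi(t)$ in the same way, without the factor $\langle v,\xi\rangle$, we obtain
$$\|\hat G-G\|+|\langle\hat G-G,w\rangle|\le C\zeta .$$

For $\rho\le\rho_{\max}$ we have $C\zeta\le\kappa\rho^{-1-\beta}$, where $\kappa$ can be made arbitrarily small through $c_1$. This transfers (4) and (7).

Splitting $w^*$ into parts parallel and orthogonal to $w$ gives
$$|\langle\hat G-G,w^*\rangle|\le\kappa(1+\|z\|\rho^{-\beta})/\rho^2.$$
This transfers (5). Where (6) holds, a convex combination of (5) and (6) gives $\langle G,w^*\rangle\ge c(1+\|z\|\rho^{-\beta})/\rho^2$. So (6) transfers too. ∎

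From now on we work on the event of Lemma 4.

**Lemma 5.** *The loss $\hat L(w_k)$ is nonincreasing, and every step has length at most $1$. Let $\rho_*$ be large, and suppose some iterate has norm $r\in[\rho_*,\rho_{\max}/2]$. Within $Cr^{2+\beta}/\epsilon$ further steps, during which the norm changes by at most $Cr^\beta$, we reach*
$$\|w/\rho-w^*\|\le Cr^{\beta-1}.\tag{11}$$
*This bound persists up to and including the first iterate whose norm leaves $[r/2,2r]$.*

*Proof.* Both branches of $\ell$ have second derivative at most $1/4$. So a step does not increase the loss with the active branches frozen, and taking the minimum again can only lower it.

Since $|\psi|\le1$, we have $\|\hat G\|^2\le\|\hat{\mathbb E}\bar x\bar x^\top\|_{\rm op}$. This operator norm is at least $1$. Hence $\epsilon\le1$ and $\epsilon\|\hat G\|\le1$.

By monotonicity of $\hat L$ and Lemma 4(a,b),
$$R(w_k)\le R(w_0)+C\big(1/\|w_k\|+1/\|w_0\|+\sqrt\nu\big).$$
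So every iterate of norm at least $\rho_*/2$ lies in $\mathcal W$, and Lemma 4(c) applies while the norm is in $[r/2,2r]$. By (4), each such step changes the norm by at most $C\epsilon/r^2$.

Let $V=\rho-\alpha$. By Lemma 1(c), $\|z\|^2=V(\rho+\alpha)\ge cVr$. So (5) gives
$$V_{k+1}\le V_k-\epsilon r^{-2}\big(c\,r^{1/2-\beta}\sqrt{V_k}-C\big).$$
Put $V_*=(2C/c)^2r^{2\beta-1}$. While $V\ge V_*$, each step lowers $\sqrt V$ by at least $c\epsilon r^{-3/2-\beta}/4$. Initially $V\le2r$, so $V$ drops below $V_*$ within $Cr^{2+\beta}/\epsilon$ steps. Meanwhile the norm moves by at most $Cr^\beta$. This is less than $r/8$ because $\beta<1$.

A step from below $V_*$ raises $V$ by at most $C/r^2\le V_*$. Hence $V\le2V_*$ from then on. Finally, $\|w/\rho-w^*\|^2=2V/\rho$. ∎

**Proof of Theorem 1 using the Lemmata.** Take $\rho_*$ so large that the right side of (11) is at most $\phi_0$.

*Case 1: subcritical.* Start from an iterate of norm $r\in[\rho_*,\rho_{\max}/2]$. When (11) is reached, $\alpha\ge3r/4$. By (6), each later step raises $\alpha$ by at least $c\epsilon/r^2$. Since $\rho\ge\alpha$, the norm leaves $[r/2,2r]$ at the top, within $Cr^3/\epsilon$ steps.

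Repeating this argument, we reach a step $k^*\le C\rho_{\max}^3/\epsilon$ at which the norm exceeds $\rho_{\max}/2$. By (11) and Lemma 1(c), $\operatorname{dis}(w_{k^*})\le C\rho_{\max}^{\beta-1}$.

The norm never falls below $\rho_{\max}/5$ afterwards. Indeed, whenever it drops to $\rho_{\max}/2$ or less, it is still at least $\rho_{\max}/2-1$, and the same doubling argument applies.

For $k\ge k^*$, monotonicity of $\hat L$ and Lemma 4(a,b) therefore give
$$\hat R(w_k)\le\hat R(w_{k^*})+C/\rho_{\max}\le\hat R(w^*)+C\rho_{\max}^{\beta-1}.$$
Let $D=\operatorname{dis}(w_k)$. The excess risk $R(w_k)-R(w^*)$ is the integral of $|m|$ over the disagreement set. Apply Lemma 1(b), and apply Lemma 4(a) to the two events on which exactly one of $w_k,w^*$ errs. This gives
$$cD^{1+1/\lambda}\le R(w_k)-R(w^*)\le C\big(\rho_{\max}^{\beta-1}+\sqrt{D\nu}\big).$$
Hence $D\le C(\nu\ln n)^\chi+C\nu^{1/(1+2/\lambda)}$. The first term dominates, since $\chi\le(1+1/\lambda)^{-2}\le(1+2/\lambda)^{-1}$.

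Outside the band $|s_w|\le\theta$, the corrected label equals $\operatorname{sign}s_w$. So $\operatorname{err}(w_k)\le C(D+1/\rho_{\max}+\nu)$ by Lemmata 1(a) and 4(a). This proves (i).

*Case 2: supercritical.* Start again from norm $r\in[\rho_*,\rho_{\max}/2]$. Once (11) is reached, (4) and (7) show that each step lowers $\|w-r^*e\|^2$ by at least $c\epsilon/r$. The norm thus stays below $r+Cr^\beta+2\theta<2r$. It leaves $[r/2,2r]$ at the bottom within $Cr^3/\epsilon$ steps.

Repeating this argument, the norm falls below $\rho_*$ within $C\|w_0\|^3/\epsilon$ steps. Any later return above $\rho_*$ lands in $[\rho_*,\rho_*+1]$, where the argument applies again. So the norm stays at most $2\rho_*+2$.

Fix such a $w$, and work in a plane containing the normal vectors of $w$ and $w^*$. Let $x^\circ$ be the point of the Bayes boundary nearest the origin, so that $\|x^\circ\|\le C$. On a disc of constant radius around $x^\circ$, we have $|s^*|\le t_0$ and $|s_w-s_w(x^\circ)|<\theta$.

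If $s_w(x^\circ)\le0$, no wrong label on the positive half of the disc is flipped. Otherwise, none on the negative half is flipped. In either case,
$$\Pr[\langle w^*,\xi\rangle<0,\ \langle w,\xi\rangle\ge-\theta]\ge c\min\{\tau_+,\tau_-\}.$$
Lemma 4(a) gives $\operatorname{err}(w)\ge c$, which proves (ii). ∎

**Remark 1.** The constant has a simple reading. Across the boundary, uncertain predictions cost $\int\ln(1+e^{-|s|})\,ds=\pi^2/6$ in loss. In return, wrong labels inside the band save $\tau\int(\theta-|s|)_+\,ds=\tau\theta^2$. Both terms are multiplied by the width of the band. Training narrows the band exactly when the cost exceeds the saving.

### 2.3 Multiclass Setting

Let $W=(w_1,\dots,w_K)$ with $\sum_jw_j=0$. Write $s_j=s_{w_j}$, let $f_j$ be the softmax probabilities, and put $\hat y=\arg\max_js_j$ and $D_j=s_{\hat y}-s_j$. The test replaces $\tilde y$ by $\hat y$ when $D_{\tilde y}>\theta$. Let $G(W)$ be the negative population gradient of the cross-entropy on the corrected labels.

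Let $\tilde\eta_j(x)=\Pr[\tilde y=j\mid x]$. Suppose $h^*=\arg\max_js_j^*$ for a parameter $W^*$ of unit norm, with $w_j^*=(a_j^*,b_j^*)$. Decompose $W=\alpha W^*+Z$ with $Z\perp W^*$. The next result is local, and its constants may depend on the whole instance.

**Theorem 2.** *Assume that $a_1^*,\dots,a_K^*$ are affinely independent, and that $x$ has a continuous positive density $p(x)\le Ae^{-\|x\|/A}$. Assume that $\tilde\eta_j\le\tau$ for $j\ne h^*$, and that $\tilde\eta_{h^*}\ge\tau+\Delta$ with $\Delta>0$. For every large $M$ there is $\alpha_0$ such that every solution of $\dot W=G(W)$ started in $\{\alpha>\alpha_0,\ \|Z\|\le M\}$ behaves as follows.*

*(i) If $\tau\theta^2<\pi^2/6$, the corrected label at time $t$ differs from $h^*$ with probability $O(t^{-1/3})$.*

*(ii) If $\tau\theta^2>\pi^2/6$ and every wrong label has probability exactly $\tau$, then $\|W\|$ decreases until $\alpha=\alpha_0$. This happens in finite time.*

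Here $\tau$ bounds the probability of each wrong label separately. The total noise rate may exceed $1/2$.

*Proof.* For a direction $V$ with logits $v_j$,
$$\langle G,V\rangle=\mathbb E\sum_j\big(f_j-\tilde\eta_j\mathbf 1\{D_j\le\theta\}\big)(v_{\hat y}-v_j).\tag{12}$$
We use $V=W$ and $V=\alpha W^*$. Fix $M$ and let $\alpha\to\infty$. All estimates are uniform in $\|Z\|\le M$.

*Reduction to pairs of classes.* The $j$th term of (12) is $O(e^{-D_j}(D_j+\|\bar x\|))$. So the region $\|x\|>\ln^2\alpha$ contributes $o(1/\alpha)$. On its complement, call $j$ active if $s_j^*\ge\max_is_i^*-\alpha^{-0.9}$.

An inactive class has $D_j\ge\alpha^{0.1}/2$, so it can be dropped from the sum and from the softmax. A point with one active class then contributes nothing. By affine independence, three classes are active with probability $O(\alpha^{-1.8})$, and such points contribute $o(1/\alpha)$.

Up to another set of probability $O(\alpha^{-1.8})$, what remains is a union of thin slabs. Their bases exhaust the facets $F_{ij}$ between pairs of Bayes classes. Parametrize each slab by its foot point on $F_{ij}$ and by
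$$s=s_i-s_j=\alpha(s_i^*-s_j^*)+r_{ij},\qquad r_{ij}=\langle z_i-z_j,\bar x\rangle.$$
The Jacobian is $(1+o(1))/(\alpha\|a_i^*-a_j^*\|)$, and $r_{ij}$ varies by $o(1)$ across the slab. Let $Q_{ij}$ be surface measure on $F_{ij}$ weighted by $p/\|a_i^*-a_j^*\|$. Continuity of $p$ and dominated convergence give
$$\alpha\langle G,V\rangle=\sum_{i<j}\iint(v_i-v_j)(g_\tau+N)\,ds\,dQ_{ij}+o(1),\tag{13}$$
where the integrals run over the slabs and
$$g_\tau=\operatorname{sign}(s)\big(\sigma(-|s|)-\tau\mathbf 1\{|s|\le\theta\}\big),$$
$$N=(\tilde\eta_i-\tau)\mathbf 1\{-\theta\le s<0\}-(\tilde\eta_j-\tau)\mathbf 1\{0<s\le\theta\}.$$

*The drift.* As in Lemma 2, $\int g_\tau=0$ and $\int sg_\tau=\pi^2/6-\tau\theta^2$. The correct class is $i$ exactly when $s>r_{ij}$. Hence $N\cdot(s-r_{ij})\ge0$.

If $r_{ij}>\theta$, then $N\le-\Delta$ on $(0,\theta]$, and the case $r_{ij}<-\theta$ is symmetric. Let $Q>0$ be the total mass of the measures $Q_{ij}$. Taking $V=\alpha W^*$ in (13) gives
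$$\alpha^2\langle G,W^*\rangle\ge Q\Big(\frac{\pi^2}6-\tau\theta^2\Big)+\Delta\theta\sum_{i<j}\int(|r_{ij}|-\theta)_+\,dQ_{ij}-o(1).\tag{14}$$
Taking $V=W$ gives $|\alpha\langle G,W\rangle|\le C+o(1)$, with $C$ independent of $M$.

Every facet has nonempty relative interior. So $\sum\int|r_{ij}|\,dQ_{ij}$ vanishes only if each $z_i-z_j$ is a multiple of $w_i^*-w_j^*$. Summing around triples of classes and using affine independence shows that these multiples coincide. Then $Z$ is parallel to $W^*$, so $Z=0$. The sum is therefore at least $c\|Z\|$, and
$$\alpha\langle G,Z\rangle=\alpha\langle G,W\rangle-\alpha^2\langle G,W^*\rangle\le C-c\|Z\|+o(1).$$
Choose $M$ large and then $\alpha_0$ large. The flow then cannot cross $\|Z\|=M$ while $\alpha\ge\alpha_0$.

*The two cases.* In case (i), (14) gives $\dot\alpha\ge c/\alpha^2$, so $\alpha\ge ct^{1/3}$. A corrected label can be wrong only if the two largest $s_j^*$ differ by at most $(\theta+2M\|\bar x\|)/\alpha$. This has probability $O(1/\alpha)$.

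In case (ii), all $\tilde\eta_j\ge\tau$, so $sN\le0$. Then (13) gives $\langle G,W\rangle\le-c/\alpha$, and the claim follows. ∎

## 3. The Algorithm: Label Correction with a Fixed Threshold

Theorem 1 accepts any linear classifier that beats constant prediction by $\gamma$. When the noisy labels are nearly balanced, a simple burn-in stage finds one.

**Procedure 1.** *Input:* the sample, a threshold $\delta$, a scale $\rho_0$, and a number of steps.

1. Compute $\hat a=\hat{\mathbb E}[\tilde yx]$.
2. Choose $\hat b$ to minimize $\hat R((\hat a,b))$.
3. Rescale $(\hat a,\hat b)$ to norm $\rho_0$, and call the result $w_0$.
4. Iterate (1). Return the final classifier and its corrected labels.

**Theorem 3.** *In the setting of Section 2.1, with Assumptions 1 and 2, there is $\gamma>0$, depending only on the constants in those assumptions, with the following property. Suppose $|\mathbb E\tilde y|\le\gamma$ and $e^{-\pi/\sqrt3}<\delta<1$. Let $\rho_0$ be at least a sufficiently large constant, and let $n\ge C\rho_0^3\,d\ln^2n$. Then Procedure 1 satisfies the conclusion of Theorem 1(i) with probability at least $1-2/n$.*

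*Proof.* Parts (a) and (b) of Lemma 1 do not involve $\gamma$. They give $\mathbb E[\tilde ys^*]=\mathbb E[|m||s^*|]\ge c_2$ for a constant $c_2>0$. If $|\mathbb E\tilde y|\le c_2/2$, it follows that $\|\mathbb E[\tilde yx]\|\ge c_2/2$.

Bernstein's inequality on a net gives $\|\hat a-\mathbb E[\tilde yx]\|\le c_2/8$ with probability at least $1-1/n$. So $t=\langle\hat a,x\rangle/\|\hat a\|$ satisfies $\mathbb E[\tilde yt]\ge c_2/4$. Clipping $t$ at a large constant $U\ge1$ loses at most $c_2/8$.

The clipped variable equals $\frac12\int_{-U}^U\operatorname{sign}(t+b)\,db$. Hence some intercept has risk at most $\frac12-2\gamma$, where $\gamma=c_2/(32U)$. By Lemma 4(a), Step 2 loses at most $\gamma/2$. Since $R_0\ge\frac12-\frac\gamma2$, we get $R(w_0)\le R_0-\gamma$. The problem is subcritical with $\tau_\pm=\frac12$, so Theorem 1(i) applies. ∎

## 4. Conclusion

For binary linear classifiers with regular features, a margin condition and a confident start that beats constant prediction, repeated likelihood ratio correction has a sharp transition at $\bar\tau\ln^2(1/\delta)=\pi^2/6$. Below it, the loop removes feature-dependent noise without estimating it, at a nearly optimal rate when the noise is bounded. Above it, wrong labels keep the model too unsure to remove them. The critical case, global convergence with several classes, and the version that overwrites its labels remain open.
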